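# The best log-linear convergence rate of the scale-invariant (μ+1)-ES under log-normal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia, Auger and Hansen proved that the scale-invariant (1+1)-ES converges log-linearly on the sphere when the multiplicative noise has a positive lower bound. They recommended log-normal noise as a benchmark. We determine how fast the strategy can be on the benchmark $\|x\|^\alpha\exp(\sigma_\epsilon\mathcal N(0,1))$ when it may use any number $\mu$ of parents and any constant normalized step-size $\sigma$. Parents are chosen uniformly for mutation and are neither recombined nor reevaluated. For fixed $\alpha,\sigma_\epsilon$ and dimension $d\to\infty$, the best speed per evaluation is $\exp(-(3/2+o(1))K)$, where $K=(3\sigma_\epsilon d/(4\alpha))^{2/3}$. It is attained if and only if $\ln\mu\sim K$ and $\sigma d\to4/\sqrt3$.

**Keywords:** Noisy optimization, Evolution Strategies, Convergence rates, Lower bounds, Population size, Markov chains.

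## 1 Introduction

An elitist Evolution Strategy (ES) keeps the points with the best observed values. Under noise, it therefore keeps points whose evaluation was lucky, and their offspring rarely beat them. Arnold and Beyer [2] studied this overvaluation for the (1+1)-ES, using approximations for noise of strength proportional to $1/d$ in dimension $d$.

Jebalia, Auger and Hansen [1] gave a rigorous analysis for a noise factor with a density. If the infimum of its support is positive, the scale-invariant (1+1)-ES converges log-linearly on the sphere. If the infimum is finite and negative, it diverges. They read the first result as evidence of robustness, and the second as a reason to benchmark with log-normal noise. Their theorems do not cover log-normal noise, whose infimum is zero, and do not estimate the size of the rate. Without noise, the rate is of order $1/d$ [3].

We ask how much speed can be kept on this benchmark by giving the strategy a population and tuning its step-size. The answer is stretched exponential in the dimension:

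$$\exp\left(-\Big(\frac32+o(1)\Big)\Big(\frac{3\sigma_\epsilon d}{4\alpha}\Big)^{2/3}\right).\tag{1}$$

Here the noise strength $\sigma_\epsilon$ and the degree $\alpha$ of the sphere are fixed. No scale-invariant (μ+1)-ES, as defined in Section 2, decreases the log-distance to the optimum faster per evaluation. We also identify the parameters that attain (1), and find the exponent for a whole range of population sizes.

To our knowledge, no rigorous dimension dependence was known for the (μ+1)-ES under noise. The noiseless sphere is treated in [4], and resampling under multiplicative noise in [5]. The closest work on populations is by Lengler and Ravi [6]. They report a question of Real about the best $\mu$ in a model with Gaussian progress and Gaussian noise. They analyze the noiseless case, and observe experimentally that the best $\mu$ grows with the noise. Our problem is close to the regime of their model where the drift of a mutation is comparable to its standard deviation and the noise is much larger than both.

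Branching random walks with selection are studied in [7], and versions with noisy selection and non-overlapping generations in [8, 9]. We borrow the exponential sum used in this field to control the best individual, which also appears in [6]. The heuristic of Section 3 adapts the travelling-wave picture of asexual evolution [10, 11].

Section 2 defines the model and Section 3 explains where (1) comes from. Section 4 gives the limit on the speed, and Section 5 shows that it is attained. Section 6 discusses the results. The proofs are in the appendix.

### Preliminary notations

$\Psi$ is the upper tail of the standard normal law and $H=-\Psi'/\Psi$ is its hazard rate. The function $H$ is increasing and 1-Lipschitz, and $v\le H(v)\le v+1$ for $v\ge0$.

Limits are taken as $d\to\infty$, with $\mu$ and $\sigma$ depending on $d$, and $d$ is assumed large. The positive constants $c,C$ may change from line to line. They depend neither on $d$ nor on the state of the algorithm, and all $o(1)$ terms are uniform in that state.

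We use two classical inequalities. *Ville's inequality:* a nonnegative supermartingale started at 1 ever exceeds $e^y$ with probability at most $e^{-y}$. *Chebyshev's association inequality:* two nondecreasing functions of one real random variable have nonnegative covariance.

## 2 Mathematical model for the fitness function and for the (μ+1)-ES

### 2.1 Fitness function model

Fix $\alpha,\sigma_\epsilon>0$ and a strictly increasing function $g$. We minimize

$$\mathcal F(X)=g\big(\|X\|^\alpha e^{-\sigma_\epsilon\zeta}\big),\qquad X\in\mathbb R^d,$$

where $\zeta$ is a fresh standard normal variable at each evaluation. This is Eq. 20 of [1] on the spherical functions of that paper. Put

$$s=\sigma_\epsilon/\alpha,\qquad \tau=sd,\qquad K=(3\tau/4)^{2/3}.$$

### 2.2 The (μ+1)-ES

The algorithm starts from any $\mu$ nonzero points, each evaluated once. At each iteration it picks a parent $X$ uniformly and evaluates $X+\sigma\|X\|\mathcal N$, where $\mathcal N\sim\mathcal N(0,I_d)$. Of the $\mu+1$ points, it discards the one with the worst stored value. For $\mu=1$ this is the algorithm of [1].

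Let $X_n$ be the parent closest to the optimum after $n$ iterations. The lower and upper *speeds* are

$$\underline\Gamma=\liminf_{n\to\infty}\frac{-\ln\|X_n\|}n,\qquad \overline\Gamma=\limsup_{n\to\infty}\frac{-\ln\|X_n\|}n .$$

A point $X$ has *position* $x=-s^{-1}\ln\|X\|$ and *score* $x+\zeta$. Large scores are selected. The *threshold* $u$ is the least score of a parent, and $u-x$ is the *lag* of $x$. By isotropy, as in [1, Lemma 7], mutation adds to the position an independent copy of

$$\Delta=-s^{-1}\ln Y,\qquad Y=\|e_1+\sigma\mathcal N\|.$$

**Lemma 1.** *The state $(x_1,\dots,x_\mu,u)$ is a Markov chain with the following transition.*

1. *The offspring has position $x'=x_i+\Delta$, with $i$ uniform. It is accepted with probability $r(x')=\Psi(u-x')$.*
2. *If accepted, it replaces parent $j$ with probability $\pi_j=H(u-x_j)/\sum_iH(u-x_i)$, independently of $x'$.*
3. *The new threshold then has hazard rate $\sum_iH(v-x_i)$ at $v>u$, the sum being over the new positions.*

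Proof: see the appendix.

The association inequality gives, for nondecreasing $f$,

$$\sum_j\pi_jf(x_j)\le\frac1\mu\sum_jf(x_j).\tag{2}$$

We write $p=E\,r(x')$ for the acceptance probability, and $\beta$ for the law of $x'$ given acceptance. The *slope* of a positive function $f$ means $(\ln f)'/\tau$.

## 3 Motivation: what does a population buy?

Suppose that $\sigma^2d^2\to a\in(0,\infty)$. Then $\tau\Delta$ tends in law to $\mathcal N(-a/2,a)$, whose moment generating function is

$$m(\ell)=e^{a\ell(\ell-1)/2}.$$

On $(0,\infty)$, the ratio $m(\ell)/\ell$ decreases until the root $\ell_a$ of $a\ell(\ell-\frac12)=1$, where it has its minimum $c_a$. Define the decreasing function $h:[0,\infty)\to(0,\ell_a]$ by

$$e^{-w}m(h(w))=c_ah(w).\tag{3}$$

The substitution $\ell=h(w)$ gives

$$b(a):=\int_0^\infty h=\int_0^{\ell_a}\big(1-a\ell(\ell-\tfrac12)\big)\,d\ell=\frac5{12}+\frac{2\ell_a-1}3+\frac1{12(2\ell_a-1)}.$$

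Thus $b(a)\ge3/4$, with equality only for $\ell_a=3/4$, that is, for $a=16/3$. We set $b(0)=b(\infty)=\infty$.

The rest of this section is heuristic and is not used in the proofs. Suppose that the leading parents have a large lag $t$. They advance like a branching random walk, by $c_a\Psi(t)/(\tau\mu)$ per iteration. At distance $w/t$ behind them, acceptance is rarer by a factor $e^{-w}$. To keep pace there, the density of parents must have slope $-h(w)$.

Integrating this slope from the leaders to the bulk gives $\ln\mu\approx b(a)\tau/t$. A larger population thus permits a smaller lag, but each leader is mutated less often. The resulting speed is about

$$\Psi(t)/\mu\approx\exp\big(-t^2/2-b(a)\tau/t\big).$$

Optimizing over $t$ and $a$ gives (1).

## 4 Theoretical analysis: a limit on the speed

The next proposition says that, with too small a population, the leaders cannot keep up with the threshold while their lag is below $t$.

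**Proposition 1.** *Assume that $\sigma^2d^2\to a\in[0,\infty]$, that $t\asymp d^{1/3}$, and that $t\ln\mu/\tau\to b_0<b(a)$. There are constants $L,C$ such that*

$$\hat x=\lambda^{-1}\ln\sum_ie^{\lambda x_i},\qquad\lambda=L\tau,$$

*has the following property. From any state and for any $y>0$, with probability at least $1-2e^{-y}$, for all $n$,*

$$\hat x_n-\hat x_0\le\frac C{\sqrt d}(u_n-u_0)+\frac Cd\Big(y+K+\frac{n\Psi(t)}\mu\Big).\tag{4}$$

*If $0<a<\infty$, the term $n\Psi(t)/\mu$ can be omitted whenever $u_k-\hat x_k\le t-1$ for all $k<n$.*

Proof: see the appendix.

For $a,\kappa\in(0,\infty)$ put

$$\mathcal E(a,\kappa)=\kappa+\frac{8\,b(a)^2}{9\kappa^2},$$

and put $\mathcal E=\infty$ if $a$ or $\kappa$ is $0$ or $\infty$. The minimum of $\mathcal E$ is $3/2$, attained only at $(16/3,1)$.

**Theorem 1 (Speed limit).** *Assume that $\sigma^2d^2\to a\in[0,\infty]$ and $\ln\mu/K\to\kappa\in[0,\infty]$. For every real $E<\mathcal E(a,\kappa)$ and all large $d$, almost surely $\overline\Gamma\le e^{-EK}$.*

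*In particular, for every $E<3/2$ there is $d_0=d_0(E,s)$ such that, for all $d\ge d_0$, all $\mu\ge1$ and all $\sigma>0$, almost surely $\overline\Gamma\le e^{-EK}$.*

Proof: see the appendix.

## 5 Log-linear convergence at the best speed

### 5.1 Motivations

Throughout this section, $\sigma d\to4/\sqrt3$ and $\ln\mu/K\to\kappa\in(0,\infty)$. We take $a=16/3$ in the definitions of $m$ and $h$, and put

$$c_*=c_{16/3}=\tfrac43e^{-1/2},\qquad t=\frac{3\tau}{4\ln\mu}\sim\frac{\sqrt K}\kappa .$$

Waiting times grow very fast with the lag, so even rare departures from the travelling wave could determine the speed. We must show that the lag of the leaders returns close to $t$ from any state, and stays there with very high probability.

Let $T_0=0$, and let $T_{j+1}$ be the first iteration at which $u\ge u_{T_j}+1$. These times delimit *epochs*. Put $J=\mu^4$ and call $[T_1,T_{4J+1}]$ the *window*. A *step* is an iteration whose offspring is accepted.

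An event is *overwhelming* if it fails with probability at most $e^{-cd^4}$, from any initial state. We may intersect $e^{O(K)}$ such events.

### 5.2 Stability

Fix constants $\delta\le1/10$, $\varepsilon$, $\eta$ and $\eta_1$ in this order, each positive and sufficiently small in terms of $\kappa$ and the preceding ones. Put

$$t_0=(1-\varepsilon)t,\qquad t_1=(1+\delta)t,\qquad N=d^4.$$

We follow the leaders with an auxiliary *marker* $z$. Given $z$, let $\chi$ equal 1 on $[z,\infty)$ and have slope $\frac32\min(1,t(z-x)/\eta_1)$ at $x<z$. Define

$$V=\sum_i\chi(x_i),\qquad e_\theta(x)=\min(1,e^{\theta(x-z)}),\qquad\nu_\theta(f)=\sum_iE\,(fe_\theta)(x_i+\Delta).$$

Let $z^\circ$ be the least value of $z$ for which $V=N$. At time $T_1$, set $z=\min(u-t_0,z^\circ)$.

Before each step we compute a tentative marker $\tilde z$. If $V\notin[N/2,N]$, then $\tilde z=z$. Otherwise let $\theta'$ be the largest element of $\{t_0,t_1\}$ not exceeding $u-z$, and put

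$$\rho=\frac{\beta(\chi)}{\nu_{\theta'}(\chi)},\qquad\omega=\frac{\sum_j\pi_j\chi(x_j)}{\rho V},\qquad l_\omega=\frac34-\frac{3\omega}8,$$

$$v_\omega=c_*-\eta-\frac\omega{l_\omega},\qquad\tilde z=z+\frac{\rho v_\omega}\tau .$$

Here $\rho$ measures the birth rate of the leaders and $\omega$ their relative death rate. We will see that $\omega\le2/3$. After the step, using the new $u$ and $z^\circ$, the marker becomes

$$\min\big(u-t_0,\ \max(\tilde z,z^\circ)\big).$$

Hence $u-z\ge t_0$ always. Whenever this inequality is strict, we have $V\le N$ and the marker is at least its last tentative value.

**Lemma 2.** *With overwhelming probability, throughout the window, $V\ge N/2$ and $u-z\le d^4$. Moreover, each step increases $u-z$ by at most 2, and each step from a state with $V\le N$ increases $u$ by at most 1.*

Proof: see the appendix.

For $\theta\in\{t_0,t_1\}$, let $\Phi_\theta$ tend to 1 at $-\infty$. Its slope at $x$ is the minimum of the slope of $\chi$ and $h\big((\theta(z-x)-3\eta)^+\big)$. The *load* is

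$$U_\theta=\sum_i\Phi_\theta(x_i)\ge\mu.$$

Since $h$ decreases, $U_{t_1}\le U_{t_0}$. Put $\gamma=8\varepsilon$ for $\theta=t_0$, and $\gamma=\delta/2$ for $\theta=t_1$. A state is *θ-loaded* if

$$u-z>\theta\quad\text{and}\quad\ln U_\theta\ge(3/4+\gamma)\,\tau/\theta .$$

For $\theta=t_1$ the second condition always holds. The load limits how far the threshold can advance in such states.

**Lemma 3.** *Let $\theta\in\{t_0,t_1\}$. With overwhelming probability, every run of consecutive θ-loaded states in the window satisfies*

$$\ln U_\theta^{\rm end}\le\ln U_\theta^{\rm start}+2,\qquad z^{\rm end}\ge z^{\rm start}-1,$$

$$u^{\rm end}-u^{\rm start}\le\frac{C_\gamma}\theta\ln\frac{U_\theta^{\rm start}}\mu+2,$$

*where $C_\gamma$ depends only on $\gamma$. The run need not be maximal.*

Proof: see the appendix.

Proposition 1 keeps the lag above $t_0$. This makes the load small, which in turn keeps the lag from going far above $t_1$.

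**Proposition 2.** *From any state, $E[T_{4J+1}-T_{4J}]\le d^5\mu/\Psi((1+3\delta)t)$.*

Proof: see the appendix.

**Theorem 2 (Exact exponent).** *Assume that $\sigma d\to4/\sqrt3$ and $\ln\mu/K\to\kappa\in(0,\infty)$. Let $E_-<\kappa+1/(2\kappa^2)<E_+$. For all large $d$ and any initial points, almost surely*

$$e^{-E_+K}\le\underline\Gamma\le\overline\Gamma\le e^{-E_-K}.$$

Proof: see the appendix.

Since $\mathcal E$ has a unique minimizer, Theorem 2 and Theorem 1 applied along subsequences give the main result.

**Corollary 1.** *The best speed over all $\mu$ and $\sigma$ is $\exp(-(3/2+o(1))K)$. A sequence of parameters attains it if and only if $\ln\mu\sim K$ and $\sigma d\to4/\sqrt3$.*

## 6 Discussion

Log-linear convergence is a weak form of robustness here. At any fixed strength of log-normal noise, no population size and no scale-invariant step-size give a speed that is inverse polynomial in $d$.

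Populations still help. If $\mu$ is polynomial in $d$, Theorem 1 bounds the speed by $e^{-EK}$ for every fixed $E$, far below the optimum. The best population is of size $e^{(1+o(1))K}$, and the best limit of $\sigma d$ does not depend on the noise strength.

The results have the following limits.

1. They concern the leading term of the exponent. Polynomial factors are hidden and will matter in moderate dimensions.
2. As in [1], the step-size rule uses the distance to the optimum. Other rules are not covered.
3. Recombination, reevaluation, biased parent selection and several offspring per iteration are not covered.
4. We bound both $\underline\Gamma$ and $\overline\Gamma$, but do not prove that they coincide.

## Appendix

**Further notations.** A mutation is *small* if $|\tau\Delta|\le\sqrt d$, and *large* otherwise. If $\theta\asymp d^{1/3}$, a small mutation satisfies $\theta|\Delta|=o(1)$. We abbreviate $f(x_i)$ to $f_i$.

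**Lemma 4.**

*(i) For $0<q\le d-2$, $EY^{-q}\le(1+\sigma^2(d-2-q))^{-q/2}\le1$.*

*(ii) Let $\sigma^2d^2\to a<\infty$. A mutation is large with probability at most $e^{-cd}$. Suppose that $f$ has slope $\ell(\theta(z-x))$ at $x$, where $\theta\asymp d^{1/3}$ and $\ell$ is fixed, bounded and uniformly continuous. Then, uniformly in $x$ and $z$,*

$$E[f(x+\Delta);\text{small}]=\big(m(\ell(\theta(z-x)))+o(1)\big)f(x).$$

*(iii) If moreover $a>0$, then $e^{-Cd^2}\le e^{\tau v^+}P(\Delta>v)\le e^{Cd^2}$ for all real $v$.*

**Proof.** (i) We have

$$Y^{-q}=\frac1{\Gamma(q/2)}\int_0^\infty w^{q/2-1}e^{-wY^2}dw,\qquad Ee^{-wY^2}=\frac{e^{-w/(1+2\sigma^2w)}}{(1+2\sigma^2w)^{d/2}}.$$

Substituting $v=w/(1+2\sigma^2w)$ gives

$$EY^{-q}=\frac1{\Gamma(q/2)}\int_0^{1/(2\sigma^2)}v^{q/2-1}(1-2\sigma^2v)^{(d-2-q)/2}e^{-v}\,dv .$$

Now use $1-2\sigma^2v\le e^{-2\sigma^2v}$.

(ii) We have $\tau\Delta=-d\ln Y$ and $d(Y^2-1)=2\sigma d\,\mathcal N_1+\sigma^2d\|\mathcal N\|^2$. Hence $\tau\Delta$ tends in law to $\mathcal N(-a/2,a)$. Since $P(\|\mathcal N\|^2>2d)\le e^{-cd}$, we also get $P(|\tau\Delta|>w)\le Ce^{-cw^2}$ for $0\le w\le\sqrt d$.

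For small mutations, $f(x+\Delta)/f(x)=\exp\big((\ell(\theta(z-x))+o(1))\tau\Delta\big)$. The tail bound makes these ratios uniformly integrable, and the claim follows.

(iii) On the unit ball, the density of $e_1+\sigma\mathcal N$ lies between $e^{-Cd^2}$ and $e^{Cd^2}$. For $v\ge0$, the ball of radius $e^{-sv}$ has volume $e^{-\tau v+O(d\ln d)}$. For $v<0$, use monotonicity. □

### Proof of Lemma 1

Suppose that the scores are independent, with the laws of $x_i+\zeta$ conditioned to exceed a common level. This holds initially, with level $-\infty$. Their minimum has hazard rate $\sum_iH(\cdot-x_i)$. Given that it equals $u$, it belongs to parent $j$ with probability $\pi_j$. Given also $j$, the other scores are independent and conditioned to exceed $u$.

Acceptance depends on the stored scores only through $u$, so a rejection leaves this conditional law unchanged. An acceptance replaces score $j$ by an independent score conditioned to exceed $u$. This restores the initial situation with level $u$, and we conclude by induction. □

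When the chain starts from a given state, we draw the scores from the conditional law just described.

### Proof of Proposition 1

Put $\theta=t+1$ and $\hat r=\max(r,\Psi(t))$. Then $\ln\hat r$ is nondecreasing and θ-Lipschitz, and $\hat r-\Psi(t)\le r\le\hat r$. Write

$$R=\hat r(\hat x),\qquad w_i=\theta(\hat x-x_i)\ge0,\qquad W=e^{\lambda(x'-\hat x)}.$$

We will choose constants $L$, $A\ge2$ and $0<\varepsilon\le\min(1,1/(4L))$. We will also choose a function $\phi$ of $x-\hat x$, equal to 1 for $x\ge\hat x$, with slope in $[0,L]$. Define

$$U=\sum_i\phi_i\in[1,\mu],\qquad Q=\frac{e^{\varepsilon\lambda\hat x}}{A+U}.$$

We claim that the value $Q'$ after one iteration satisfies

$$E[Q'/Q]\le1+\big(2p+C\Psi(t)-c_0R\big)/\mu,\tag{5}$$

for a constant $c_0\ge0$ that is positive when $0<a<\infty$.

**Step 1: removal and large mutations.** Let $Q^+$ and $U^+$ be computed from the parents together with the offspring. Adding the offspring increases $\hat x$ by $\lambda^{-1}\ln(1+W)$.

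Removing parent $j$ first deletes a term $\phi_j\le1$ of $U^+$, which multiplies $Q^+$ by at most $1+2\phi_j/(A+U^+)$. It then lowers $\hat x$, which can only lower $Q$. By (2), the mean factor is at most $1+2/\mu$. So (5) follows, with a new $C$, from

$$E\big[r(x')(Q^+/Q-1)\big]\le\big(C\Psi(t)-c_0R\big)/\mu .\tag{6}$$

We always have $Q^+/Q\le(A+\mu)(1+Y^{-\varepsilon Ld})$, and $\ln\mu=O(K)$. If $a<\infty$, Lemma 4 and the Cauchy–Schwarz inequality show that large mutations contribute at most $e^{-cd}\le\Psi(t)/\mu$ to (6).

**Step 2: the case $0<a<\infty$.** Take $L=\ell_a$. Since $b_0<\int h$, there is a continuous function $\ell$, supported in some $[\underline w,\overline w]\subset(0,\infty)$, with $0\le\ell<h$ on $[0,\infty)$ and $\int\ell>b_0$. Give $\phi$ the slope $\ell(\theta(\hat x-x))$, and put $\ell_i=\ell(w_i)$.

The parents with $w_i>\overline w$ contribute at most $\mu\exp(-\frac\tau\theta\int\ell)=o(1)$ to $U$. By (3), $e^{-w}m(\ell(w))>c_a\ell(w)$ for all $w\ge0$. By compactness we can fix $A$ so large that

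$$(1-1/A)e^{-w}m(\ell(w))-c_a\ell(w)\ge c\qquad(0\le w\le\overline w).\tag{7}$$

Beyond $\overline w$, the left side remains positive.

Consider a small mutation. It moves $\hat x$ by $o(1/\theta)$, so it multiplies each $\phi_i$ by at least $(1+W)^{-(\ell_i+o(1))/L}$. The offspring adds a term of at least $(1-o(1))\phi(x')$. Indeed, this term is 1 if $\theta(\hat x-x')\le\underline w/2$, and otherwise $W=o(1)$. Jensen's inequality gives

$$A+U^+\ge(1+W)^{-q}\big(A+U+(1-o(1))\phi(x')\big),\qquad q=\frac{\sum_i\phi_i\ell_i}{L(A+U)}+o(1)\ge0.$$

As $\max\ell<L$, we have $q+\varepsilon\le1$ for small $\varepsilon$. Therefore

$$Q^+/Q-1\le(q+\varepsilon)W-(1-o(1))\frac{\phi(x')}{A+U+1}.\tag{8}$$

By Lemma 4(ii), the properties of $\hat r$, and $\sum_ie^{\lambda(x_i-\hat x)}=1$,

$$\mu E[r(x')W;\text{small}]\le(c_aL+o(1))R,$$

$$\mu E[r(x')\phi(x');\text{small}]\ge(1-o(1))R\sum_i\phi_ie^{-w_i}m(\ell_i)-C\Psi(t)U .$$

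Hence $\mu$ times the left side of (6) is at most

$$C\Psi(t)-R\left(\frac{\sum_i\phi_i\big[(1-1/A)e^{-w_i}m(\ell_i)-c_a\ell_i\big]}{A+U}-\varepsilon c_aL-o(1)\right).$$

By (7) and $U\ge1$, the fraction is bounded below by a positive constant. Taking $\varepsilon$ small proves (6) with $c_0>0$.

**Step 3: the cases $a=0$ and $a=\infty$.** Take $A=2$, $\phi(x)=\min(1,e^{\tau(x-\hat x)/40})$, $L\ge1/2$ and $q=\varepsilon=1/(40L)$. Since the slope is at most $qL$, inequality (8) now holds for every mutation, without the $o(1)$. Also

$$(r\phi)(x_i+\Delta)\ge\phi_i\big(Re^{-w_i}\min(1,Y^{-d/36})-\Psi(t)\big).$$

The parents with $\phi_i\ge1/(2\mu)$ carry at least half of $U$. They satisfy $w_i\le40\theta\ln(2\mu)/\tau\le40b_0+1$. Thus

$$\frac{\mu E[r(x')\phi(x')]}{U+3}\ge c_1GR-\Psi(t),\qquad G=E\min(1,Y^{-d/36}),$$

where $c_1>0$ does not depend on $L$.

If $a=0$, then $G\to1$ and $\mu E[r(x')W;\text{small}]\le(1+o(1))R$. Choosing $L$ so large that $2q<c_1$ proves (6) with $c_0=0$.

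If $a=\infty$, take $L=1/2$. Jensen's inequality and $\sigma d\ge1$ give

$$G\ge\big(E\max(1,Y^2)\big)^{-d/72}\ge(1+\sigma+\sigma^2d)^{-d/72}\ge(1+\sigma^2d)^{-d/36}.$$

On the other hand, $r(x')\le R(1+e^{\theta\Delta})$, so Lemma 4(i) gives

$$\mu E[r(x')W]\le2R(1+\sigma^2d/3)^{-d/4}\le2R(1+\sigma^2d)^{-d/12}.$$

This is $o(GR)$, because $d\ln(1+\sigma^2d)\to\infty$. Again (6) holds with $c_0=0$.

**Step 4: conclusion.** By (5) and Ville's inequality, with probability at least $1-e^{-y}$, for all $n$,

$$\varepsilon\lambda(\hat x_n-\hat x_0)\le y+\ln(A+\mu)+\frac1\mu\sum_{k<n}\big(2p_k+C\Psi(t)-c_0R_k\big).\tag{9}$$

Let $M_n$ count those of the first $n$ offspring whose score exceeded the current threshold by $d^{-1/2}$. Any $\mu$ of them raise the threshold by at least $d^{-1/2}$, so

$$M_n/\mu\le1+\sqrt d\,(u_n-u_0).$$

For $v\le\sqrt d$ we have $\Psi(v+d^{-1/2})\ge\Psi(v)/3$. So the conditional probability of such an offspring is at least $(p_k-e^{-d/2})/3$. It follows that

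$$\exp\Big(\frac1{6\mu}\sum_{k<n}(p_k-e^{-d/2})-\frac{M_n}\mu\Big)$$

is a supermartingale. With probability at least $1-e^{-y}$, for all $n$,

$$\frac1\mu\sum_{k<n}(p_k-e^{-d/2})\le6\big(y+1+\sqrt d\,(u_n-u_0)\big).$$

Inserting this in (9) and using $e^{-d/2}\le\Psi(t)$ gives (4).

If $u_k-\hat x_k\le t-1$, then $R_k\ge\Psi(t-1)\ge e^{t-1}\Psi(t)$. When $c_0>0$, the term $c_0R_k$ then absorbs all multiples of $\Psi(t)$. This proves the last assertion. □

### Proof of Theorem 1

Let $\kappa<\infty$. Take $t=\vartheta\sqrt K$ with $\vartheta>0$ and $\frac34\vartheta\kappa<b(a)$. Proposition 1 applies, and almost surely (4) holds for some finite $y$.

The maximum of the first $n+\mu$ noise variables is almost surely $o(n)$, so $u_n\le\hat x_n+o(n)$. Thus (4) gives

$$\limsup_n\hat x_n/n\le C\Psi(t)/(d\mu).$$

Since $\max_ix_i\le\hat x$, we obtain $\overline\Gamma\le\exp(-(\kappa+\vartheta^2/2-o(1))K)$. The supremum of $\kappa+\vartheta^2/2$ over the allowed $\vartheta$ is $\mathcal E(a,\kappa)$.

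Let $\kappa=\infty$. By Lemma 4(i), $(1+1/\mu)^{-n}\sum_ie^{\tau x_i/2}$ is a nonnegative supermartingale. Hence $\overline\Gamma\le2/(d\mu)$, which suffices.

If the uniform statement failed, a sequence of counterexamples would have a subsequence along which both $\sigma^2d^2$ and $\ln\mu/K$ converge in $[0,\infty]$. This contradicts the first statement. □

### Proof of Lemma 2

From now on the assumptions of Section 5 are in force. We first need some rough bounds that hold from every state.

**Lemma 5.** *From any state, $E(T_{4J+1}-T_1)^2\le e^{Cd^2}$. With overwhelming probability, each of the first $4J+1$ epochs has at most $\mu d^4$ steps, and all parents in the window have $|\zeta|\le d^4$.*

**Proof.** The noise of the next accepted offspring has density proportional to $e^{-\zeta^2/2}\sum_iP(\Delta>u-x_i-\zeta)$. The integral of this function over $\zeta\ge0$ is at least $\sum_iP(\Delta>u-x_i)$. By Lemma 4(iii), the density is therefore at most

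$$\exp(Cd^2+\tau\zeta^+-\zeta^2/2).\tag{10}$$

So $|\zeta|\le d^2$ with overwhelming probability. The lag of any parent is at most its noise. Given a lag of at most $d^2$, an accepted offspring exceeds the threshold by $d^{-3}$ with probability $1-o(1)$.

Each step thus has conditional probability at least $1/2$ of such an excess, and $\mu d^3$ of them complete an epoch. This proves the bound on the number of steps. It also shows that the number $k^*$ of steps up to $T_{4J+1}$ satisfies $P(k^*\ge k)\le e^{-ck}$ for $k\ge\mu^6$.

Consider the initial parents. The worst is removed at the first step. Any other, of initial lag $v$, survives until $T_1$ only if $\zeta\ge v+1$. We have

$$P\big(\zeta\ge\max(v+1,d^4)\mid\zeta>v\big)\le e^{1-d^4},\qquad P(\zeta<-d^4\mid\zeta>v)\le\Psi(d^4).$$

This proves the bound on the noises.

After accepting an offspring with noise $\zeta$, we have $p\ge P(\Delta>\zeta^+)/(2\mu)\ge e^{-Cd^2-\tau\zeta^+}$. By (10), the wait following step $k$ has second moment at most $e^{Cd^2}$, conditionally on the first $k-1$ steps. Those steps determine whether $k^*\ge k$. Minkowski's inequality now bounds the $L^2$ norm of $T_{4J+1}-T_1$ by $e^{Cd^2}\sum_kP(k^*\ge k)^{1/2}$, which is $e^{O(d^2)}$. □

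**Step 1: the rates $\rho$ and $\omega$.** Suppose that $N/2\le V\le N$. Since $u-z\ge\theta'$, the ratio $r/e_{\theta'}$ is nondecreasing. It is proportional to the density of $\beta$ with respect to $\nu_{\theta'}$.

Let $f>0$ be bounded, with $\chi/f$ nondecreasing. The association inequality under the normalized measure $f\nu_{\theta'}$ gives

$$\beta(f)\le\rho\,\nu_{\theta'}(f)\le\rho\,\nu_\theta(f)\qquad\text{for }\theta\in\{t_0,t_1\},\ \theta\le\theta' .\tag{11}$$

Taking $f=1$ and using (2), we get

$$\omega\le\frac1{\mu\rho}\le\frac1\mu\sum_ie_\theta(x_i)+o(1).\tag{12}$$

We have $e_\theta\le\chi^{2\theta/(3\tau)}$. By concavity, the average in (12) is at most $(N/\mu)^{2\theta/(3\tau)}=e^{-\theta/(2t)}+o(1)$. As $\theta\ge0.9t$, it follows that

$$\omega\le1/(\mu\rho)\le2/3,\qquad l_\omega\ge1/2,\qquad\tau(\tilde z-z)\ge\rho/2-2\rho\omega.\tag{13}$$

The parents with $\chi_i<1/\mu$ contribute at most 1 to $V$. All others satisfy $t(z-x_i)\le\eta_1+1/2$, so that $e_{\theta'}(x_i)\ge1/e$. Lemma 4(ii) gives $\nu_{\theta'}(\chi)\asymp N$, and hence $\rho\le C/N$.

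Finally, $\mu\chi(z-1)\le\mu e^{-\tau}=o(1)$. Thus

$$\mu p\,\beta(\chi)=\sum_iE(r\chi)(x_i+\Delta)\ge\tfrac12r(z-1)\nu_{\theta'}(\chi),$$

which gives

$$1/p\le2\mu\rho/\Psi(u-z+1).\tag{14}$$

**Step 2: the drift of $V$.** Still assume $N/2\le V\le N$. Let $\tilde V$ be computed from the new parents with marker $\tilde z$, and let $\ell_i$ be the slope of $\chi$ at $x_i$. Adding the effects of the birth, the removal and the shift gives

$$E[\tilde V-V]=\rho\sum_i\chi_i\big[e_{\theta'}(x_i)m(\ell_i)-\omega-v_\omega\ell_i\big]+o(\rho V).\tag{15}$$

The line $c_*\ell$ is tangent to $m$ at $3/4$, and $m''\ge\frac{16}3e^{-2/3}>\frac83$. Hence

$$m(\ell)-c_*\ell\ge\tfrac43\big(\tfrac38\omega+l_\omega-\ell\big)^2\ge2\omega(l_\omega-\ell)^+\ge\omega(1-\ell/l_\omega).$$

So $m(\ell)-\omega-v_\omega\ell\ge\eta\ell$. At $\ell=0$ this expression is at least $1/3$. By compactness, it has a positive lower bound for $0\le\ell\le3/2$ and $0\le\omega\le2/3$.

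If $t(z-x_i)\le\eta_1$, then $e_{\theta'}(x_i)\ge1-2\eta_1$. For small $\eta_1$, the bracket in (15) is then bounded below by a positive constant. For the remaining parents with $\chi_i\ge1/\mu$, we have $\ell_i=3/2$ and $m(\ell_i)=e^2$. Their bracket is at least $e-\frac23-\frac32c_*>0$. Therefore

$$E[\tilde V-V]\ge c\rho V.$$

**Step 3: conclusion.** In the same states, $|\tilde V-V|\le C$ and $E|\tilde V-V|\le C\rho V$. So $Ee^{-c'\tilde V}\le e^{-c'V}$ for a small constant $c'>0$. If instead $V>N$, then $\tilde V\ge N-1$.

The actual new value satisfies $V'\ge\min(N,\tilde V)$. Thus, as long as $V\ge N/2$,

$$Ee^{-c'V'}\le e^{-c'V}+e^{-c'(N-1)}.$$

Initially $V\ge N$. Stopping when $V<N/2$, we see that this happens within $\mu^6$ steps with probability at most $e^{-cN}$.

If $V>N$, then $u-z=t_0$. Otherwise some parent lies below $z$, and Lemma 5 gives $u-z\le d^4$.

After any step, at least $\mu-N$ parents lie below the new $z^\circ$. The hazard rate in Lemma 1 is therefore at least $\mu$ above $\max(u,z^\circ+t_0)$. Except with probability $e^{-\mu}$, the new threshold exceeds this level by at most 1. Since $\tilde z\ge z-1$, the lag $u-z$ then grows by at most 2.

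If $V\le N$ before the step, the hazard rate is at least $\mu$ from $u$ on. This gives the last assertion. □

### Proof of Lemma 3

Write $\Phi=\Phi_\theta$, $U=U_\theta$, $B=\tau/\theta$ and $w_i=\theta(z-x_i)$. Let $\ell_i$ now be the slope of $\Phi$ at $x_i$. We may assume $\eta_1\le\eta\le\gamma/100$. For both values of $\theta$,

$$\ln\mu\ge(3/4-\gamma/10)B,\qquad\ln\max\Phi\le(3/4+3\eta)B.\tag{16}$$

In Steps 1 and 2 we consider a θ-loaded state with $V\ge N/2$. It has $V\le N$.

**Step 1: the leaders carry little load.** Define $w^*$ by $h(w^*)=l_\omega$. With $y=3\omega/8\le1/4$, equation (3) gives

$$w^*=\tfrac83y^2-\tfrac43y-\ln(1-\tfrac43y)\le4y^2\le\tfrac38\omega .$$

Call the parents with $w_i\le w^*+\gamma/10+3\eta$ the *head*, and the others the *tail*.

On the head, $\Phi/\chi$ is at most its value at the boundary. There, $\ln\Phi\le B\int_{w^*}^\infty h\le B(3/4-w^*/2)$, because $h\ge1/2$ on $[0,w^*]$. Also $-\ln\chi\le\frac32B(w^*+\gamma/10+3\eta)$. Thus

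$$U_{\rm head}\le N\exp\big(B(\tfrac34+\tfrac38\omega+\tfrac15\gamma)\big).$$

By (3), $h(w)\ge e^{-w-2/3}/c_*\ge\frac35e^{-w}$. Hence $\ln\Phi\ge\frac35Be_\theta$. Jensen's inequality and (12) give

$$\ln U\ge\ln\mu+\tfrac35B(\omega-o(1)).$$

Average this inequality and $\ln U\ge(3/4+\gamma)B$ with weights $2/3$ and $1/3$. By (16),

$$\ln U\ge B\big(\tfrac34+\tfrac25\omega+\tfrac4{15}\gamma-o(1)\big).$$

Therefore $U_{\rm head}\le e^{-cK}U$.

**Step 2: the drift of the load.** Put

$$D=\frac{\sum_j\pi_j\Phi_j}U,\qquad\Sigma=\sum_iH(u-x_i),\qquad S=\sum_{\rm tail}\Phi_i\ell_i.$$

Then

$$\rho\omega\le D\le1/\mu\le\rho,\qquad D\ge\theta/(2\Sigma).\tag{17}$$

The first inequality is the association inequality under the weights $\Phi_j$, since $\pi_j$ decreases and $\chi_j/\Phi_j$ increases with $x_j$. The next two are (2) and (13). The last holds because the tail carries at least half of $U$, and its parents have $H(u-x_j)\ge\theta$.

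On the tail, $\ell_i=h(w_i-3\eta)$. So (3) gives

$$e^{-w_i}m(\ell_i)=e^{-3\eta}c_*\ell_i\le(c_*-2\eta)\ell_i.$$

Also $\ell_i\le h(w^*+\gamma/10)\le(1-\gamma')l_\omega$, where by compactness $\gamma'>0$ depends only on $\gamma$.

Let $\tilde U$ be the load of the new parents with marker $\tilde z$. The difference $\tilde U-U$ has three parts.

* By (3), $\ln h$ is uniformly continuous. So the shift of the marker contributes $-\rho(v_\omega+o(1))S+O(\rho U_{\rm head})$. By (17), this is at most
$$-\rho(c_*-\eta-o(1))S+(1-\gamma')DU+O(\rho U_{\rm head}).$$
* By (11) and Lemma 4(ii), the birth contributes in mean at most
$$\rho(c_*-2\eta+o(1))S+O(\rho U_{\rm head})+\rho e^{-cd}.$$
* The removal contributes $-(1+o(1))DU$ in mean.

Adding them gives

$$E[\tilde U/U-1]\le-\tfrac12\gamma'D+e^{-cK}\rho .\tag{18}$$

**Step 3: summing over a run.** The random part of $\tilde U/U$ comes from the birth and the removal. By (16) it is bounded by $e^{-cK}$, and its mean absolute value is at most $C\rho$. Its centered version $Z$ therefore satisfies

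$$Ee^{d^4Z}\le\exp(Cd^8e^{-cK}\rho).$$

Apply Ville's inequality from each of the first $\mu^6$ steps, stopping when the state is no longer loaded or $V<N/2$. With overwhelming probability, $\sum Z\le1+e^{-cK}\sum\rho$ over the steps of every loaded run.

Inside a run the new marker is at least $\tilde z$, so the new load is at most $\tilde U$. By (18) and $\ln x\le x-1$,

$$\tfrac12\gamma'\sum D\le\ln(U^{\rm start}/U^{\rm end})+1+e^{-cK}\sum\rho.\tag{19}$$

Next we bound the threshold. Let $\Sigma'\ge\mu$ be the sum $\Sigma$ computed with the new positions and the old threshold. Given these positions, the increment of $u$ is dominated by an exponential variable of mean $1/\Sigma'$. Its exponential moment at $\sqrt\mu$ is at most $e^{2\sqrt\mu/\Sigma'}$. By Ville's inequality, with overwhelming probability every run satisfies

$$u^{\rm end}-u^{\rm start}\le\tfrac12+2\sum1/\Sigma' .$$

The increment is at most 1 by Lemma 2, and $H$ is 1-Lipschitz. So the next value of $\Sigma$ lies between $\mu$ and $2\Sigma'$. Shifting the index by one and using (17), we obtain

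$$u^{\rm end}-u^{\rm start}\le1+\frac8\theta\sum D.\tag{20}$$

Finally, (13), (17) and Lemma 2 give

$$\tfrac12\sum\rho-2\sum D\le\tau(z^{\rm end}-z^{\rm start})\le\tau(u^{\rm end}-u^{\rm start}+d^4).\tag{21}$$

By (20) and (21), the last term of (19) is $o(1+\sum D)$. Hence

$$\tfrac13\gamma'\sum D\le\ln(U^{\rm start}/U^{\rm end})+2\le\ln(U^{\rm start}/\mu)+2=O(K).$$

This gives the bound on $U^{\rm end}$. The bound on $z$ follows from (21). The bound on $u$ follows from (20), with $C_\gamma=24/\gamma'$. □

### Proof of Proposition 2

Let $\mathcal A$ be the overwhelming event on which the conclusions of Lemmas 2, 3 and 5 hold. Let $\mathcal B$ be the event that $u-z>t_0$ throughout $[T_{2J},T_{4J+1}]$.

Both events depend only on the initial parents and the sequence of accepted offspring, with their scores. Given these, the waits between steps are geometric with means $1/p$.

**Step 1: a rough bound on the lag.** Work on $\mathcal A$. By (16), $\ln(U_\theta/\mu)=O(K)$. By Lemma 3, the threshold gains only $O(d^{1/3})$ during a loaded run, so such a run covers fewer than $J/2$ epochs.

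In particular, $u-z\le t_1$ at some time before $T_J$. Every later maximal $t_1$-loaded run starts with $u-z\le t_1+2$. Hence $u-z\le Cd^{1/3}$ on $[T_J,T_{4J+1}]$.

Since $V\ge N/2$, some parent lies above $z-1$. As $P(\Delta\ge0)\ge c$, we get $p\ge e^{-CK}$. Summing over the steps in $[T_J,T_{4J+1}]$ gives

$$\sum1/p\le e^{CK}.\tag{22}$$

**Step 2: the lag is rarely too small.** We show that

$$P(\mathcal A\setminus\mathcal B)\le e^{-d^{3/4}/2}.\tag{23}$$

Put $n_0=\lceil e^{d^{3/4}}\rceil$. By (22) and Markov's inequality, $\mathcal A\cap\{T_{4J+1}-T_J>n_0\}$ has probability at most $e^{CK}/n_0$.

Proposition 1 applies with $t_0+4$ in place of $t$, because $b_0=\frac34(1-\varepsilon)<\frac34$. Use it with $y=d^{9/10}$, starting from each of the $n_0$ iterations after $T_J$. Except with probability $1/n_0$, all mutations in this period are small, and for all times $n\le n'$ in it,

$$(u-\hat x)_{n'}\ge(u-\hat x)_n+\tfrac12(u_{n'}-u_n)-o(1)\tag{24}$$

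whenever $u-\hat x\le t_0+3$ on $[n,n')$. A small mutation increases $\hat x$ by $o(1)$. So once $u-\hat x$ exceeds $t_0+3$, it stays above $t_0+2$. Since $z\le\hat x+1$ on $\mathcal A$, it remains to show that $u-\hat x$ exceeds $t_0+3$ by time $T_{2J}$.

Let $x^*$ be the best position at time $T_J$. While its owner survives, each iteration produces a score above $x^*$ with probability at least $c/\mu$. Except with probability $e^{-\mu}$, within $\mu^3$ iterations either the owner is removed or $\mu$ such scores appear. On $\mathcal A$, both cases give $u\ge x^*-d^4$.

Meanwhile $\hat x\le x^*+\mu^3$. So $u-\hat x\ge-2\mu^3$ at time $T_J+\mu^3$. From then until $T_{2J}$, the threshold gains at least $\mu^4-\mu^3$. By (24), $u-\hat x$ cannot stay below $t_0+3$ for that long. This proves (23).

**Step 3: the sharp bound on the lag.** Work on $\mathcal A\cap\mathcal B$. By Step 1, some state in $[T_{2J},T_{3J}]$ is not $t_0$-loaded. There, $\ln U_{t_0}<(3/4+8\varepsilon)\tau/t_0$. By (16), a later step crossing this level overshoots it by at most 1. Lemma 3 then gives, from $T_{3J}$ on,

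$$\ln\frac{U_{t_1}}\mu\le\ln\frac{U_{t_0}}\mu\le\Big(\frac34+8\varepsilon\Big)\frac\tau{t_0}+3-\ln\mu\le\frac{9\varepsilon\tau}{t_0}.$$

A $t_1$-loaded run in progress at $T_{3J}$ ends before $T_{4J}$. During any later one, Lemmas 2 and 3 give

$$u-z\le t_1+5+\frac{9\varepsilon C_{\delta/2}\,\tau}{t_0t_1}.$$

We have $\tau/t^3\to4\kappa^3/3$, and $C_{\delta/2}$ does not depend on $\varepsilon$. For $\varepsilon$ small, therefore, $u-z\le(1+2\delta)t$ throughout the last epoch.

**Step 4: the duration.** On $\mathcal A\cap\mathcal B$, the last epoch has at most $\mu d^4$ steps. During it, $u$ gains at most 2, so $z$ gains $O(d^{1/3})$. By (13), $\sum\rho\le Cd^4$ over this epoch. Then (14) gives

$$\sum1/p\le Cd^4\mu/\Psi((1+3\delta)t).$$

This bounds the contribution of $\mathcal A\cap\mathcal B$ to $E[T_{4J+1}-T_{4J}]$. The event $\mathcal A\setminus\mathcal B$ contributes $o(1)$, by (22) and (23). The complement of $\mathcal A$ contributes at most $e^{Cd^2-cd^4}$, by Lemma 5 and the Cauchy–Schwarz inequality. □

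### Proof of Theorem 2

The upper bound is Theorem 1, since $\mathcal E(16/3,\kappa)=\kappa+1/(2\kappa^2)$.

For the lower bound, let $\mathcal T$ be the bound of Proposition 2. By the strong Markov property, for $j\ge4J$, the duration $T_{j+1}-T_j$ has conditional mean at most $\mathcal T$ given the chain up to time $T_{j-4J}$. By Lemma 5, its second moment is bounded in $j$.

Split the indices into residue classes modulo $4J+1$. In each class, the durations minus these conditional means are martingale differences with bounded variances, so they obey the strong law of large numbers. Hence, almost surely,

$$\limsup_jT_j/j\le\mathcal T\qquad\text{and so}\qquad\liminf_nu_n/n\ge1/\mathcal T.$$

Almost surely every parent has position at least $u_n-o(n)$, so $\underline\Gamma\ge s/\mathcal T$. Finally,

$$\ln\mathcal T=\Big(\kappa+\frac{(1+3\delta)^2}{2\kappa^2}+o(1)\Big)K .$$

Choosing $\delta$ small in terms of $E_+$ completes the proof. □
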